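# Pooling Anonymous Local Views in Latent Space Models: An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

One person's local view covers little of a large sparse network, so it is natural to pool many views. We study pooling when the views are incomplete and cannot be linked by names. Each of $n$ individuals recalls every edge independently with a fixed probability $s\in(0,1)$, and reports only the shape of her recalled network within a fixed knowledge depth $L\ge2$. The value of these reports changes abruptly at degree $d=n^{1/(2L-1)}$.

Suppose that all edge probabilities have order $d/n$, that $d^{2L-1}/n\to\infty$, and that $d\le n^{1-\varepsilon}$. Then an exhaustive-search estimator restores the names on almost all ties recalled by both endpoints. It estimates every inner-product latent space model of fixed dimension with bounded parameters consistently.

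Suppose instead that $d\le n^{1/(2L-1)-\varepsilon}$. Then pooling is asymptotically useless in every known model with finitely many latent positions, each assigned at random to a positive fraction of the population. The posterior of an individual's position given all reports approaches her posterior given her own report.

The critical degree is $n^{1/3}$ for friends-of-friends views. The same theorems give $n^{1/2}$ for egonets.

## 1 Introduction

Latent space models explain the ties in a network through unobserved positions of its members (Hoff et al., 2002). When the whole network is observed, the positions can be estimated accurately (Ma et al., 2020).

A recent line of work asks what can be learned from the part of a network that one individual sees. Han et al. (2020) describe this part by a knowledge depth $L$: the individual knows the paths of length at most $L$ that start from her. They study community detection at $L=2$, and Wang et al. (2025) fit a latent space model from the same information. A depth-two view reaches about $d^2$ nodes when degrees have order $d$, so it misses almost everyone if $d=o(\sqrt n)$. Wang et al. therefore propose aggregating views in large sparse networks. They also raise the problems of greater depth and of randomly missing edges.

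We treat these three problems together. If everyone names her friends, aggregation only requires taking a union. The substantive case is the one common in egocentric surveys, where respondents describe their contacts without identifying them. A node in one view then has no known counterpart in another. We ask whether such views can place a population in a common latent space.

### 1.1 Related work and preview of contributions

Divide-and-conquer methods align local fits through nodes known to be shared (Mukherjee et al., 2021). Aggregated relational data dispense with names but use observed traits of the contacts (Breza et al., 2020; Davison and Ward, 2026). Neither resource is available here.

The closest literature concerns shotgun assembly, the reconstruction of a graph from unlabeled neighborhoods (Mossel and Ross, 2019; Gaudio and Mossel, 2022). For Erdős–Rényi graphs, Huang and Tikhomirov (2021) locate the transition for egonets at degree $\sqrt n$, up to logarithms. Johnston et al. (2022) show that balls of radius three suffice at polylogarithmic degree, and Chen (2026) studies the transition at radius two. These results concern error-free neighborhoods of a graph without latent structure. Moreover, a failure to reconstruct edges does not rule out estimating positions, which requires far less information.

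Our contributions are the following.

- **Recovery above the threshold.** For every fixed depth and recall probability, and arbitrary edge probabilities of order $d/n$, we recover almost all reciprocated ties when $d^{2L-1}/n\to\infty$ and $d\le n^{1-\varepsilon}$. No logarithmic factor is needed. The estimator is not computationally efficient.
- **No gain from pooling below the threshold.** In known models with finitely many positions, imperfect recall and $d\le n^{1/(2L-1)-\varepsilon}$, the other reports asymptotically add nothing about an individual's position. This remains true if the analyst is also given the entire network without names.
- **The limiting minimax risk.** For inner-product models with bounded parameters and no covariates, we determine the limiting risk for the latent Gram matrix, along even $n$, at every degree exponent in $(0,1)$ except the critical one.

| Anonymous view with missing edges | Critical degree |
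|---|---|
| Egonet | $n^{1/2}$ |
| Knowledge depth $2$ | $n^{1/3}$ |
| Knowledge depth $3$ | $n^{1/5}$ |
| Knowledge depth $L\ge2$ | $n^{1/(2L-1)}$ |

Several ideas in the proofs have earlier sources. Huang and Tikhomirov (2021) exploit the fact that a wrong assembly forces unlikely coincidences among true edges. We detect such coincidences with a small random sketch, using witness counts of the kind found in seeded graph matching (Yartseva and Grossglauser, 2013). Lemma S3 is an operator form of the tree recursion of Ganassali et al. (2022), which we apply to typed views containing many cycles. The last step of the lower bound compares sampling with and without replacement, in the spirit of Stam (1978) and Han and Niles-Weed (2024).

### 1.2 Outline of the paper

Section 2 defines the observations and the model. Section 3 constructs the estimator, and Section 4 states the results. Section 5 discusses their limits. Complete proofs are in the Supplementary Materials.

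## 2 Problem setup

### 2.1 Anonymous local views with missing edges

Let $A$ be an undirected graph on $[n]$ whose edges are independent, with probabilities $P_{ij}$. Fix an integer $\ell\ge3$, the *horizon*. The *view* of $u$ in a graph is the subgraph, rooted at $u$, formed by the edges $ab$ with
$$
\operatorname{dist}(u,a)+\operatorname{dist}(u,b)\le \ell-1 .
$$
For $\ell=2L$ this is the partial information network of knowledge depth $L$. For $\ell=2L+1$ it is the induced ball of radius $L$, so $\ell=3$ gives the egonet. A view contains every cycle of length at most $\ell$ through its root.

Individual $u$ retains each edge of $A$ with probability $s$, independently over edges and individuals. Call her retained graph $A^{(u)}$. Her *report* $V_u$ is her view in $A^{(u)}$, up to isomorphism of rooted graphs. The analyst observes $V=(V_1,\dots,V_n)$. Thus the author of each report is known, and nobody else in it is identified.

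The *reciprocated network* $M$ consists of the edges $uv$ retained by both $u$ and $v$. Its edges are independent with probabilities $s^2P_{uv}$. It is not observed.

### 2.2 A latent space model with covariates

For a density $\rho\le1$ and $d=n\rho$, the inner-product model is
$$
\operatorname{logit}P_{ij}=\log\rho+\Theta_{ij}\quad(i\ne j),\qquad
\Theta=\alpha1_n^\top+1_n\alpha^\top+\beta X+G,\qquad G=ZZ^\top. \tag{1}
$$
The covariate matrix $X$ is known and symmetric, with $|X_{ij}|\le1$. The matrix $Z$ has rows $z_i\in\mathbb R^k$. For fixed $k\ge1$ and $R>0$, the parameter space $\mathcal F$ is defined by
$$
|\alpha_i|\le R,\qquad |\beta|\le R,\qquad \|z_i\|\le R,\qquad \sum_i z_i=0 .
$$
This is the model of Wang et al. (2025), with the density separated from the bounded parameters. We write $P(\Theta)$ for its probability matrix, with zero diagonal.

### 2.3 Notation

We identify a graph with its edge set and its adjacency matrix. The graph $F-u$ is $F$ with node $u$ deleted, and $\mathrm{Ball}_F(v,i)$ is the set of nodes within distance $i$ of $v$. Neighbors of a root are its *friends*. We write $\mathcal L$ for a law, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence.

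Positive constants $c,C$ may change between lines and depend only on quantities declared fixed. An event holds with high probability (w.h.p.) if its probability tends to one.

## 3 Parameter estimation

We first estimate $M$ and then fit the model to that estimate. The first step relies on short cycles. A friend of $u$ who lies on many cycles through $u$ can be recognized by the other friends on those cycles.

Set $\omega=\min\{d^{\ell-1}/n,\log\log n\}$. Let $r$ be the least positive integer with $d^{r+1}\ge\omega n$, so that $r\le\ell-2$. Define
$$
q=\frac{d^r}{n},\qquad
j=\begin{cases}1,&q\le1/\omega,\\ \lceil\omega^2\rceil,&q>1/\omega,\end{cases}
\qquad \phi=(q/j)^j,\qquad D=d\phi. \tag{2}
$$
For a graph $F$, let $\Gamma_F(v)$ be the set of nodes with at least $j$ neighbors in $\mathrm{Ball}_F(v,r-1)$. The *witnesses* of an ordered pair $(u,v)$ are
$$
W_F(u,v)=\{a: ua\in F,\ a\in\Gamma_{F-u}(v)\}.
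$$
For example, take $\ell=4$ and $d=n^{0.4}$. Then $r=2$, $j=1$ and $D=d^3/n$. A witness is a friend of $u$ who shares a neighbor other than $u$ with $v$.

Let $\kappa$ be the constant in Assumption 1 below, and put $C_0=(4\kappa)^\ell$. The pair $(u,v)$ is *crowded* in $F$ if $|W_F(u,v)|>C_0^jD$.

An *explanation* of the reports consists of a graph $A'$ on $[n]$ with at most $\kappa nd$ edges, and injective maps $\psi'_u$ from the nodes of $V_u$ to $[n]$. Each $\psi'_u$ must send the root to $u$ and edges to edges of $A'$.

A *slot* is a pair $(u,f)$ with $f$ a friend in $V_u$. An explanation *confirms* $\{u,w\}$ if both of the following hold:

- there are slots $(u,f)$ and $(w,g)$ with $\psi'_u(f)=w$ and $\psi'_w(g)=u$;
- neither $(u,w)$ nor $(w,u)$ is crowded in $A'$.

Finally, for an $n\times n$ matrix $N$, set
$$
\|N\|_\diamond=\max_{a,b\in[-1,1]^n}|a^\top Nb|+|\langle N,X\rangle| .
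$$

**Algorithm 1 (Maximum reciprocity).**

*Input:* the reports, $d$, $s$, $\kappa$, $X$ and $\mathcal F$.

1. Choose an explanation with the largest number of confirmed pairs, and let $\widehat M$ be the set of these pairs. If there is no explanation, set $\widehat M=\varnothing$.
2. Choose parameters in $\mathcal F$ that minimize $\|\widehat M-s^2P(\Theta)\|_\diamond$.

*Output:* $\widehat M$ and the fitted matrices $\widehat\Theta$ and $\widehat G$.

Step 1 is an exhaustive search. Its purpose is to establish what the reports determine.

## 4 Theoretical results

### 4.1 Theoretical results above the threshold

Step 1 requires no latent structure.

**Assumption 1 (Comparable probabilities).** For a fixed $\kappa\ge1$, $\rho/\kappa\le P_{ij}\le\kappa\rho$ for all $i\ne j$.

Model (1) satisfies this on $\mathcal F$ with $\kappa=1+e^{3R+R^2}$.

**Assumption 2 (Degree).** For a fixed $\varepsilon\in(0,1)$, $d\le n^{1-\varepsilon}$ and $d^{\ell-1}/n\to\infty$.

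The key fact is that no explanation can confirm many false pairs.

**Lemma 1.** *Fix $\ell\ge3$, $s\in(0,1]$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, w.h.p. every explanation confirms fewer than $5\delta nd$ pairs outside $M$. The convergence is uniform in $P$.*

**Theorem 1 (Recovery).** *Fix $\ell\ge3$ and $s\in(0,1]$, and let Assumptions 1 and 2 hold.*

*(i) Uniformly in $P$, $|\widehat M\,\triangle\,M|=o_p(nd)$.*

*(ii) Under model (1),*
$$
\sup_{\mathcal F}\ n^{-2}\,\mathbb E\|\widehat\Theta-\Theta\|_F^2\to0 .
$$
*The same holds for $\widehat G-G$ if $X=0$ or $\|X\|_{\mathrm{op}}=o(\|X\|_F)$.*

**Remark 1.** Since $|M|$ has order $nd$, part (i) recovers all but a vanishing fraction of the reciprocated ties. At depth two it applies as soon as $d/n^{1/3}\to\infty$. This includes degrees at which every single view, even with names, misses almost all nodes. No condition is placed on the balance of any individual's neighborhood.

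### 4.2 Theoretical results below the threshold

**Setting 1 (Finitely many positions).** Fix $K\ge1$, $c_1>0$ and $0<\gamma<1/(\ell-1)$. There are $n_a\ge c_1n$ individuals of type $a\in[K]$. The type vector $x=(x_1,\dots,x_n)$ is a uniformly random arrangement with these counts. Given $x$, edges are independent with probabilities $p_{x_ix_j}\le n^{\gamma-1}$. The counts and the symmetric matrix $(p_{ab})$ are known and may depend on $n$.

This covers model (1) without covariates when $(\alpha_i,z_i)$ takes finitely many values, each with positive frequency. A view can have polynomially many nodes and cycles. Nevertheless, the next lemma shows that only boundedly many kinds of true view can be distinguished through imperfect recall.

**Lemma 2.** *Fix $\ell\ge3$ and $s\in(0,1)$. In Setting 1, put $\nu_u=\mathcal L(x_u,V_u\mid A,x)$. For each $\delta>0$ there is an integer $m_0$, independent of $n$, with the following property. For all large $n$ there are nonrandom laws $\pi_1,\dots,\pi_{m_0}$ such that*
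$$
\mathbb E\min_{i\le m_0}\mathrm{TV}(\nu_u,\pi_i)\le\delta\qquad\text{for every }u.
$$

Let $\mathcal U$ be the isomorphism class of $(A,x)$. It shows the whole network and the type at every node, but not which individual occupies which node.

**Theorem 2 (No gain from pooling).** *Fix $\ell\ge3$, $s\in(0,1)$ and $h\ge1$. In Setting 1,*
$$
\mathbb E\,\mathrm{TV}\Big(\mathcal L(x_1,\dots,x_h\mid V,\mathcal U),\ \bigotimes_{u=1}^h\mathcal L(x_u\mid V_u)\Big)\to0 .
$$
*The same holds when $\mathcal U$ is omitted.*

**Remark 2.** An individual's own report can be informative, for example when types have different expected degrees. Theorem 2 says that the other reports add nothing in the limit. They also create no posterior dependence between two individuals, which is what aligning their coordinates would require.

The proof uses $s<1$ in an essential way, although $s$ can be arbitrarily close to one. For comparison, error-free views of horizon seven already determine an Erdős–Rényi graph at polylogarithmic degree (Johnston et al., 2022).

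### 4.3 The minimax risk

**Corollary 1 (All or nothing).** *Fix $\ell\ge3$ and $s\in(0,1)$. Consider model (1) with $X=0$ and $d=n^\gamma$, where $0<\gamma<1$. As $n\to\infty$ through even integers,*
$$
\inf_{\widetilde G(V)}\ \sup_{\mathcal F}\ n^{-2}\,\mathbb E\|\widetilde G-G\|_F^2\ \longrightarrow\
\begin{cases}R^4,&\gamma<1/(\ell-1),\\[2pt] 0,&\gamma>1/(\ell-1).\end{cases}
$$

The value $R^4$ is the worst-case risk of the blind guess $\widetilde G=0$. With names, $M$ would be observed, and Step 2 would be consistent at every $\gamma>0$. The threshold is therefore a cost of anonymity.

## 5 Discussion

Each edge lies on about $d^{\ell-1}/n$ cycles short enough to appear in a view. When this number diverges, the cycles identify the anonymous friends. When it is polynomially small and there are finitely many types, missing edges leave too little detail to match one report with another.

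Four questions remain open.

1. **Computation and rates.** Theorem 1 gives neither a polynomial-time algorithm nor the optimal rate of convergence.
2. **The critical exponent.** Theorem 2 needs a polynomial gap below the threshold. It does not cover, for instance, $d^{\ell-1}\asymp n$.
3. **Continuous positions.** Finitely many types suffice for the minimax result, but we do not claim Theorem 2 for continuous latent distributions. Continuously varying degrees may serve as partial names.
4. **Fewer respondents.** Theorem 2 also bounds what any subset of the reports can achieve. Above the threshold, we have not determined how many respondents are needed.

# Supplementary Materials

## A Proofs for Section 4.1

All estimates in this section are uniform in $P$, and $n$ is large.

By (2), $q<\omega$ and $q/j\le1/\omega$. If $j=1$, then $D=dq\ge\omega$. If $j>1$, then $\phi\ge(2\omega^3)^{-2\omega^2}=n^{-o(1)}$. Also $d\ge n^{1/\ell}$. Hence, for every fixed $C\ge1$,
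$$
C^j\phi\to0,\qquad D/C^j\to\infty,\qquad C^j=n^{o(1)},\qquad q=o(D). \tag{S.1}
$$
If $r=1$, then $q\le n^{-\varepsilon}$ and $j=1$.

### A.1 Properties of the true network

A *fan* of a slot $(u,f)$ is a subgraph $F$ of $V_u$ that avoids the root and has at most $rj$ edges, together with a friend in $\Gamma_F(f)$, called its *tip*. A slot is *rich* if it has at least $c_0^jD$ edge-disjoint fans with distinct tips. The constant $c_0\in(0,1)$ is chosen in the next proof.

Put $\eta=\sqrt\phi+D^{-1/2}$. By (S.1), $C^j\eta\to0$ for every fixed $C$.

**Lemma S1.**

*(a) W.h.p., $|W_A(u,v)\cap W_A(u,w)|\le\eta D$ for all distinct $u,v,w$.*

*(b) The number of crowded pairs $(u,v)$ with $uv\in A$ is $o_p(nd)$.*

*(c) The number of slots that are not rich is $o_p(nd)$.*

**Proof.** Except with probability $ne^{-cd}$, all degrees are at most $2\kappa d$. Balls of radius $i$ then have at most $2(2\kappa d)^i$ nodes.

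*(a)* For $v\ne w$, let $I_i=|\mathrm{Ball}_A(v,i)\cap\mathrm{Ball}_A(w,i)|$, so that $I_0=0$. A node counted by $I_i$ satisfies at least one of the following:

- it is within distance $i-1$ of $\{v,w\}$;
- it is adjacent to a node counted by $I_{i-1}$;
- it is at distance $i$ from $\{v,w\}$ and has two neighbors at distance $i-1$.

Expose a breadth-first search from $\{v,w\}$ until the nodes at distance $i-1$ are found. When the balls obey the size bound, the third count is a sum of independent indicators with mean at most $Cn(\rho d^{i-1})^2$. For $i\le r-1$ this is at most $Cqd^{i-1}$. Chernoff's inequality and a union bound give $I_i\le CdI_{i-1}+Cd^{i-1}\log n$ for all pairs, w.h.p. Consequently
$$
I_{r-1}\le Cd^{r-2}\log n. \tag{S.2}
$$

Now fix $u,v,w$. Expose $U=\mathrm{Ball}_{A-u}(v,r-1)$ and $U'=\mathrm{Ball}_{A-u}(w,r-1)$, examining only pairs with an endpoint within distance $r-2$ of $\{v,w\}$ in $A-u$. These sets lie in the corresponding balls of $A$. We may therefore restrict to exposures satisfying the size bound and $|U\cap U'|\le Cd^{r-2}\log n$.

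A common witness is adjacent to $u$. In addition, it lies in $U\cup U'$, or has a neighbor in $U\cap U'$, or has $j$ neighbors in each of $U\setminus U'$ and $U'\setminus U$. A node outside $U\cup U'$ has $j$ neighbors in $U$ with probability at most
$$
(e\kappa\rho|U|/j)^j\le\{e(2\kappa)^r\}^j\phi. \tag{S.3}
$$
The number of common witnesses is thus bounded by a sum of independent indicators with mean
$$
\mu\le C^jD\phi+Cq\log n .
$$
It exceeds $\eta D$ with probability at most $(e\mu/\eta D)^{\eta D}$, where
$$
\frac{e\mu}{\eta D}\le C^j\sqrt\phi+\frac{Cq\log n}{\sqrt D},\qquad \eta D\ge\sqrt D .
$$
If $D\ge\sqrt d$, the base tends to zero and the exponent is at least $d^{1/4}$. If $D<\sqrt d$, then $j=1$ and $q=\phi<d^{-1/2}$, so the base is at most $Cd^{-1/4}$ and the exponent diverges. In both cases the probability is at most $n^{-4}$. A union bound proves (a).

*(b)* Condition on $uv\in A$ and expose $U$ as above. When $U$ obeys the size bound, (S.3) shows that $|W_A(u,v)|$ is at most one plus a sum of independent indicators with mean at most
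$$
\kappa\{e(2\kappa)^r\}^jD+Cq\le C_0^jD/2 .
$$
The conditional probability of crowding is therefore $o(1)$. Sum over pairs and apply Markov's inequality.

*(c)* Work in $A^{(u)}$, whose edge probabilities are at least $s\rho/\kappa$, and condition on the edge $uv$. Split the other nodes into two halves.

In the first half, greedily grow a tree of depth $r-1$ from $v$, giving every internal node $b=\lfloor sd/(8\kappa)\rfloor$ children. The tree has $O(d^{r-1})=o(n)$ nodes, so each step fails with probability at most $e^{-cd}$. In the second half, $u$ has at least $cd$ friends w.h.p.

If $r=1$, each of these friends is independently adjacent to $v$ with probability at least $c\phi$. Each such edge is a fan.

If $r\ge2$, call the subtree of a child of $v$ a limb. Examine the friends one at a time. While at least $b/2$ limbs are unused, divide the unused limbs into $j$ groups of nearly equal size. Each group has at least $cd^{r-1}/j$ nodes at depth $r-1$. Since $q/j\le1$, the current friend is adjacent to one of them with probability at least $cq/j$.

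With conditional probability at least $c^j\phi$, this happens in all $j$ groups. The resulting $j$ paths from $v$ form a fan, and we mark their limbs as used. Producing $\lceil D\rceil$ fans uses only $o(d)$ limbs, by (S.1).

In both cases, comparison with a $\mathrm{Binomial}(\lceil cd\rceil,c^j\phi)$ variable gives $c_0^jD$ fans w.h.p., for a small enough $c_0$. Every path in a fan closes a cycle of length $r+2\le\ell$ through $u$, so the fans appear in $V_u$. Sum over pairs and apply Markov's inequality. ∎

### A.2 Proof of Lemma 1

Let $\psi_u$ be the true embedding of $V_u$ in $A$. W.h.p., Lemma S1(a) holds, $|A|\le\kappa nd$, and at most $\delta nd$ slots are not rich. Fix such an outcome, and suppose that an explanation $(A',\psi')$ confirms at least $5\delta nd$ pairs outside $M$. We show that $A$ then belongs to a set of graphs of vanishing probability.

Set
$$
t=\frac{\varepsilon\delta}{100\kappa},\qquad \lambda=\tfrac12(c_0t^{3r})^j,\qquad \Lambda=\lceil2C_0^j/\lambda\rceil .
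$$
By (S.1), $\lambda D\to\infty$, $\Lambda=n^{o(1)}$ and $\Lambda^2\eta\to0$.

*Step 1: sketches and lists.* A *sketch* consists of two graphs $S,S'$ on $[n]$ and a set $T\subseteq[n]^3$. Define
$$
T_u(v)=\{(u,a,a')\in T:a\in\Gamma_{S-u}(v)\},\qquad
T'_u(w)=\{(u,a,a')\in T:a'\in\Gamma_{S'-u}(w)\}.
$$
Let $\mathrm{List}(u,w)$ be the set of $v\ne u$ satisfying
$$
|T_u(v)\cap T'_u(w)|\ge\lambda D. \tag{S.4}
$$
If this set has more than $\Lambda$ elements, replace it by the empty set. The lists depend only on the sketch.

Draw a sketch by keeping each of the following independently with probability $t$: each edge of $A$ in $S$, each edge of $A'$ in $S'$, and each triple $(u,\psi_u(f),\psi'_u(f))$ arising from a slot in $T$.

*Step 2: the list of an uncrowded pair is not emptied.* If $(u,w)$ is not crowded in $A'$, injectivity of $\psi'_u$ gives $|T'_u(w)|\le C_0^jD$. Lemma S1(a) and injectivity of $\psi_u$ give $|T_u(v)\cap T_u(v')|\le\eta D$ for $v\ne v'$. If $\Lambda$ nodes satisfied (S.4), Bonferroni's inequality would yield
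$$
C_0^j\ge\Lambda\lambda-\Lambda^2\eta\ge2C_0^j-o(1),
$$
which is impossible.

*Step 3: the lists contain the true friends.* Let $(u,f)$ be rich, with $v=\psi_u(f)$ and $w=\psi'_u(f)$. Suppose that a fan has its $\psi_u$-image in $S$, its $\psi'_u$-image in $S'$, and the triple of its tip in $T$. That triple then belongs to $T_u(v)\cap T'_u(w)$.

This event has probability at least $t^{2rj+1}\ge t^{3rj}$. The events for the chosen fans are independent, because the fans are edge-disjoint and have distinct tips. Hence (S.4) holds with probability $1-o(1)$.

There are at most $2\kappa nd$ slots. By the Markov and Chernoff inequalities, we can fix a sketch with
$$
|S|,\ |S'|,\ |T|\le4t\kappa nd \tag{S.5}
$$
for which (S.4) fails at no more than $\delta nd$ rich slots.

*Step 4: false pairs force coincidences.* Each slot takes part in at most one confirmed pair. So for at least $3\delta nd$ confirmed pairs $\{u,w\}\notin M$, both slots $(u,f)$ and $(w,g)$ satisfy (S.4). Put $v=\psi_u(f)$ and $y=\psi_w(g)$. By Step 2,
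$$
v\in\mathrm{List}(u,w),\qquad y\in\mathrm{List}(w,u). \tag{S.6}
$$
Both $uv$ and $wy$ are edges of $A$. They are distinct, since otherwise $v=w$ and $y=u$, which would put $\{u,w\}$ in $M$.

An edge of $A$ underlies at most two slots. Each quadruple $(u,w,v,y)$ therefore shares an edge with at most two others. A greedy choice gives $m=\lceil\delta nd\rceil$ quadruples whose $2m$ edges are all distinct.

*Step 5: the union bound.* At most $n^{40t\kappa nd}$ sketches satisfy (S.5). For any fixed sketch, at most $n^2\Lambda^2$ quadruples satisfy (S.6). The probability that some $m$ of them give $2m$ distinct edges of $A$ is at most
$$
\binom{n^2\Lambda^2}{m}(\kappa\rho)^{2m}
\le\Big(\frac{e\kappa^2\Lambda^2d}{\delta n}\Big)^m
\le n^{-\varepsilon\delta nd/2}.
$$
Since $40t\kappa=0.4\,\varepsilon\delta$, the sum over sketches tends to zero. ∎

### A.3 Proof of Theorem 1

*(i)* W.h.p. the truth $(A,\psi)$ is an explanation. By Lemma S1(b), it confirms $|M|-o_p(nd)$ pairs, so $|\widehat M|\ge|M|-o_p(nd)$. Lemma 1 gives $|\widehat M\setminus M|=o_p(nd)$. Together these prove (i).

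*(ii)* Bernstein's inequality, with a union bound over the $4^n$ pairs of sign vectors, gives $\|M-s^2P\|_\diamond=O_p(n\sqrt d)$. Also $\|\widehat M-M\|_\diamond\le4|\widehat M\triangle M|$. By the definition of $\widehat\Theta$,
$$
\|P(\widehat\Theta)-P\|_\diamond=o_p(nd).
$$
Write $\Delta=\widehat\Theta-\Theta=\Delta_0+(\widehat\beta-\beta)X$. The matrix $\Delta_0$ is a sum of $2k+2$ outer products of vectors with bounded entries. On the parameter range, the derivative of $P_{ij}$ with respect to $\Theta_{ij}$ is at least $c\rho$. Therefore
$$
c\rho\sum_{i\ne j}\Delta_{ij}^2\le\langle P(\widehat\Theta)-P,\Delta\rangle\le C\|P(\widehat\Theta)-P\|_\diamond .
$$
The diagonal contributes $O(n)$, so $\|\Delta\|_F^2=o_p(n^2)$ uniformly. The normalized loss is bounded, and convergence in expectation follows.

Finally, $|\langle\Delta_0,X\rangle|\le\sqrt{2k+2}\,\|\Delta_0\|_F\|X\|_{\mathrm{op}}$. Under either condition on $X$, this gives $\|\Delta_0\|_F^2\le2\|\Delta\|_F^2$ for large $n$. With $J=I-1_n1_n^\top/n$ we have $\widehat G-G=J\Delta_0J$, which proves the last claim. ∎

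## B Proofs for Sections 4.2 and 4.3

In Sections B.1–B.4, put $d=n^\gamma$, $\rho=d/n$ and $L=\lfloor\ell/2\rfloor$. Then $p_{ab}\le\rho$, and $d^{\ell-1}/n$ is polynomially small.

Let $H_u$ be the view of $u$ in $A$, with types attached and names removed. Deleting edges only increases distances, so $\nu_u$ is a function of $H_u$.

The *depth* of a node is its distance from the root. A pair of nodes is *inspected* if one of them has depth less than $L$, or if $\ell$ is odd and both have depth $L$. A given graph is the view exactly when its edges are present and its other inspected pairs are absent.

### B.1 The true view is nearly a Poisson process

A *branch* is a connected component of a view with its root deleted, together with the edges joining it to the root. Given the root type, a typed view is a multiset of typed branches. The *surplus* of a branch is its number of edges minus its number of non-root nodes.

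Repeatedly deleting nodes of degree one and depth at least two leaves the *core* of a branch. The branch is recovered by attaching a rooted tree of height at most $L-t$ to each core node of depth $t\ge1$. A core is the union of its root edges, its edges outside a breadth-first tree, and the tree paths leading to those edges. Hence there are finitely many typed cores with a given surplus.

**Lemma S2.** *There is a constant $K_0$ such that, given $x$, the law of $H_u$ is within $o(1)$ in total variation of the following law. Draw a Poisson number of i.i.d. branches. Each has a random core with surplus at most $K_0$. Given the core, the attached trees are independent multitype Poisson Galton–Watson trees, whose rates may depend on depth. This law depends on $x$ only through $x_u$.*

**Proof.** *Step 1: typical views.* W.h.p. all degrees are at most $2d$.

Suppose that a branch has surplus at least $m$. Take a breadth-first tree and contract the subtree of each friend to a point. The non-tree edges of the branch form a connected multigraph, so we can choose $m$ of them that are connected and involve at most $m+1$ friends.

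Add the tree paths from their endpoints to the root. Each chosen edge contributes at most $\ell-3$ nodes of depth two or more. The resulting graph has $v\le m(\ell-2)+1$ non-root nodes and $v+m$ edges. The expected number of such subgraphs rooted at $u$ is at most
$$
C\max_v n^v\rho^{v+m}\le Cd\,(d^{\ell-1}/n)^m .
$$
This tends to zero for a large constant $m=K_0+1$.

Let $\mathcal B$ be the set of branches with surplus at most $K_0$. Each has at most $K_0+1$ friends. Let $\mathcal B_1$ be the finite subset in which all degrees are at most $4d$. W.h.p. all branches of $H_u$ lie in $\mathcal B_1$.

For $1\le t\le L$, let $N_{t,a}$ count the nodes of depth $t$ and type $a$, and put
$$
\xi=(N_{t,a}/d^{t-1})_{t,a}.
$$
This vector is additive over branches, and $\|\xi(\tau)\|\le C$ for $\tau\in\mathcal B_1$.

Given the earlier layers, $N_{t,a}$ is binomial, and its mean is a $Cd$-Lipschitz function of the earlier counts. W.h.p. it differs from that mean by at most $d^{t/2}\log n$. Iterating the mean functions defines deterministic values $N^0_{t,a}\le Cd^t$. By induction, $|N_{t,a}-N^0_{t,a}|\le Cd^{t-1/2}\log n$. Thus w.h.p.
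$$
\|\xi-\xi^0\|\le a_n:=\sqrt d\,\log^2n .
$$

*Step 2: the probability of a view.* Let $n'_a$ count the type-$a$ individuals other than $u$. Put
$$
o_{ab}=\frac{p_{ab}}{1-p_{ab}},\qquad \bar p_{ab}=-\log(1-p_{ab}),\qquad I_a=\sum_{t<L}N_{t,a}.
$$
Let $w(H)$ be the product of the odds $o_{ab}$ over the edges of $H$. Let $\operatorname{aut}(H)$ count the automorphisms that preserve the root and the types. Counting placements of $H$ and their inspected pairs gives
$$
\mathbb P(H_u=H\mid x)=\text{const}\cdot\frac{w(H)}{\operatorname{aut}(H)}\,e^{\Phi(N)},
$$
where
$$
\begin{aligned}
\Phi(N)={}&\sum_a\log\frac{n'_a!}{(n'_a-I_a-N_{L,a})!}-\sum_{a,b}\bar p_{ab}I_an'_b
+\frac12\sum_{a,b}\bar p_{ab}I_a(I_b+1_{a=b})\\
&-\frac{1_{\ell\text{ odd}}}2\sum_{a,b}\bar p_{ab}N_{L,a}(N_{L,b}-1_{a=b}).
\end{aligned}
$$
Extend the factorials by the gamma function.

On $\|\xi-\xi^0\|\le3a_n$ we have $|N_{t,a}|\le Cd^t=o(n)$. There the factorial terms have second derivatives $O(1/n)$, and the quadratic terms have coefficients $O(\rho)$. In the coordinates $\xi$, the Hessian of $\Phi$ is therefore $O(d^{\ell-2}/n)$. Replacing $\Phi$ by its tangent plane at $N^0$ makes an error of
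$$
O(a_n^2d^{\ell-2}/n)=o(1).
$$
The gradient at $N^0$, in the coordinates $N$, is
$$
g_{t,a}=\log n_a-1_{t<L}\sum_bp_{ab}n_b+O(d^{\ell-L}/n). \tag{S.7}
$$

For $\tau\in\mathcal B$, define
$$
\mu(\tau)=w(\tau)\,e^{\langle g,N(\tau)\rangle}/\operatorname{aut}(\tau).
$$
Let $\mathbb Q$ be the Poisson process on $\mathcal B_1$ with intensity $\mu$. Let $\mathcal T$ and $\mathcal T'$ be the sets of multisets from $\mathcal B_1$ with $\|\xi-\xi^0\|\le3a_n$ and $\|\xi-\xi^0\|\le a_n$, respectively.

If $H$ has $m_\tau$ copies of $\tau$, then $\operatorname{aut}(H)=\prod_\tau m_\tau!\operatorname{aut}(\tau)^{m_\tau}$. So for some number $\zeta_n>0$,
$$
\mathbb P(H_u=H\mid x)=(1+o(1))\,\zeta_n\,\mathbb Q(H)\quad\text{uniformly on }\mathcal T. \tag{S.8}
$$

*Step 3: the normalization.* Step 1 and (S.8) give $\mathbb Q(\mathcal T')=(1-o(1))\mathbb Q(\mathcal T)>0$. Consider
$$
f=\min\{1,(2-\|\xi-\xi^0\|/a_n)_+\}.
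$$
The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) and the Mecke formula give
$$
\operatorname{Var}_{\mathbb Q}f\le\sum_{\tau\in\mathcal B_1}\mu(\tau)\,\mathbb E_{\mathbb Q}\{f(H+\tau)-f(H)\}^2
=\mathbb E_{\mathbb Q}\sum_{\tau\in H}\{f(H)-f(H-\tau)\}^2 .
$$
The last sum vanishes outside $\mathcal T$. On $\mathcal T$ it has at most $Cd$ terms, each at most $C/a_n^2$. Hence
$$
\mathbb Q(\mathcal T')-\mathbb Q(\mathcal T)^2\le\operatorname{Var}_{\mathbb Q}f=o(\mathbb Q(\mathcal T)).
$$
Dividing by $\mathbb Q(\mathcal T)$ shows that $\mathbb Q(\mathcal T)\to1$. Thus $\zeta_n\to1$, and the two laws in (S.8) are within $o(1)$ in total variation. Since $H_u$ has at most $2d$ branches w.h.p., it also follows that $\mu(\mathcal B_1)\le3d$.

*Step 4: the attached trees.* The measure $\mu$ gives weight $e^{g_{t,a}}$ to a node and $o_{ab}$ to an edge, and divides by automorphisms. Let $y_t(a)$ be the total weight of trees of height at most $L-t$ rooted at a node of depth $t$ and type $a$. Summing over multisets of children gives
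$$
y_L(a)=e^{g_{L,a}},\qquad y_t(a)=\exp\Big\{g_{t,a}+\sum_bo_{ab}\,y_{t+1}(b)\Big\}.
$$
After normalization, these weights are the Galton–Watson law in which such a node has a Poisson number of type-$b$ children, with mean $o_{ab}y_{t+1}(b)$.

Apply the orbit–stabilizer formula to the automorphisms of a fixed core. It shows that $\mu$, restricted to branches with that core, is a finite multiple of the law obtained by attaching these trees independently.

By (S.7) and downward induction,
$$
\log\{y_t(a)/n_a\}=O(d^{\ell-t}/n)=o(1)\qquad(1\le t\le L).
$$
All total offspring means are therefore at most $2d$. For any core, the probability of a degree above $4d$ is at most $Cd^Le^{-cd}$. Since $\mu(\mathcal B_1)\le3d$, we get $\mu(\mathcal B\setminus\mathcal B_1)\to0$. The Poisson process on all of $\mathcal B$ is thus within $o(1)$ of $\mathbb Q$, and it has the stated form. ∎

### B.2 The effect of missing edges

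For discrete random variables $E,F$, let $\mathcal N(E;F)$ be the sum of the singular values of the operator $f\mapsto\mathbb E[f(F)\mid E]$ between their $L^2$ spaces. Each singular value is at most one.

The quantity $\mathcal N$ multiplies over independent pairs, because the operator is then a tensor product. It adds over a finite mixture whose index is included in both variables, because the operator is then a direct sum.

**Lemma S3.** *Suppose that $\mathcal N(E;F)\le b$. Draw a Poisson number of independent copies of $(E,F)$, and retain each independently with probability $\theta\in(0,1)$. Let $\mathbf E$ be the multiset of all first coordinates, and let $\mathbf F$ be the multiset of retained second coordinates. Then, whatever the Poisson mean,*
$$
\mathcal N(\mathbf E;\mathbf F)\le(1-\sqrt\theta)^{-b}.
$$

**Proof.** For a Poisson process of finite intensity $\mu$ and $f\in L^2(\mu)$, put
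$$
\mathcal E(f)=e^{-\mu(f)}\prod_y(1+f(y)),
$$
where the product is over the points of the process. We use the Fock space representation (Last and Penrose, 2017, Chapter 18). It says that $\mathcal E(f)\mapsto(f^{\otimes m}/\sqrt{m!})_{m\ge0}$ extends to a unitary map from the $L^2$ space of the process onto the direct sum of the symmetric tensor powers of $L^2(\mu)$.

Let $T$ be the operator of $(E,F)$, with singular values $\sigma_i$. Both $\mathbf E$ and $\mathbf F$ are Poisson processes, and independence of the copies gives
$$
\mathbb E[\mathcal E(f)(\mathbf F)\mid\mathbf E]=\mathcal E(\theta Tf)(\mathbf E).
$$
Between the $L^2$ spaces of the two intensities, $\theta T$ has singular values $\sqrt\theta\,\sigma_i$. The operator of $(\mathbf E,\mathbf F)$ is the direct sum of its symmetric tensor powers. Hence
$$
\mathcal N(\mathbf E;\mathbf F)=\prod_i(1-\sqrt\theta\,\sigma_i)^{-1}.
$$
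For $\sigma\in[0,1]$, convexity gives $-\log(1-\sqrt\theta\,\sigma)\le-\sigma\log(1-\sqrt\theta)$. The bound follows. ∎

### B.3 Proof of Lemma 2

There are only $K$ root types, so we may fix $x_u$. By Lemma S2, we may replace $H_u$ by the Poisson model. Fix a numbering of the nodes of each core. Let $\widetilde H$ record each branch as its core and the tuple of attached trees.

Consider a typed Poisson Galton–Watson tree of height at most $i$, paired with its root component after each edge is retained with probability $s$. By Lemma S3 and the mixture rule for child types, this pair has $\mathcal N\le b_i$, where
$$
b_0=1,\qquad b_{i+1}=(1-\sqrt s)^{-Kb_i}.
$$
These constants do not depend on the offspring rates.

Let $e_0$ be the largest number of edges in a core, and put $\theta=1-(1-s)^{e_0}$. Define an observation $\widetilde V$ as follows. Discard each branch independently with probability $1-\theta$. For every other branch, reveal its core and the retained root component of each attached tree.

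There are boundedly many cores, each of bounded size. The product rule, the mixture rule and Lemma S3 therefore give
$$
\mathcal N(\widetilde H;\widetilde V)\le C. \tag{S.9}
$$

The report can be simulated from $\widetilde V$. Indeed, a core loses all its edges with probability at least $1-\theta$. The law of its retained edge set is thus a mixture of the empty set, with weight $1-\theta$, and a second law depending only on the core. Apply that second law to each revealed core, attach the revealed trees, take the view, and erase the types.

Let $f_{\widetilde H}$ be the density of $\mathcal L(\widetilde V\mid\widetilde H)$ with respect to $\mathcal L(\widetilde V)$. With singular values in decreasing order, the singular value decomposition reads
$$
f_{\widetilde H}=\sum_i\sigma_i\,\varphi_i(\widetilde H)\,\chi_i,
$$
where $(\varphi_i)$ and $(\chi_i)$ are orthonormal. By (S.9), $\sum_i\sigma_i^2\le C$ and $\sum_{i>m}\sigma_i^2\le C^2/m$.

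Fix $\delta'>0$. By Markov's inequality, with probability at least $1-\delta'$, the density $f_{\widetilde H}$ lies within $L^2$ distance $\delta'$ of a ball in the span of $\chi_1,\dots,\chi_m$. Both $m$ and the radius of the ball are independent of $n$. These densities can therefore be divided into a bounded number of classes of $L^2$ diameter at most $3\delta'$.

Total variation is at most this $L^2$ distance, and it cannot increase under the simulation of the report. Choose one report law from each class. The expected distance to the nearest chosen law is at most $4\delta'+o(1)$. Taking $\delta'=\delta/5$ proves the lemma. ∎

### B.4 Proof of Theorem 2

Put $Y_u=(x_u,V_u)$, $\nu=\mathcal L(Y_1)$ and $\bar\nu_m=m^{-1}\sum_{u\le m}\nu_u$.

*Step 1: two true views are nearly independent.* Given $x$, let $A^*$ be an independent copy of $A$. Form a graph that equals $A$ on the pairs inspected by $u$ in $A$, and equals $A^*$ elsewhere. This graph has the law of $A$, and $u$ has the same view in it as in $A$.

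The view of $v\ne u$ in the new graph equals her view in $A^*$, unless the two graphs differ on a pair inspected both by $u$ in $A$ and by $v$ in $A^*$. Suppose that such a pair is an edge of $A$. Then one of its endpoints belongs to
$$
\mathrm{Ball}_A(u,L)\cap\mathrm{Ball}_{A^*}(v,\ell-1-L).
$$
A given non-root node lies in a ball of radius $i$ with probability at most $Cd^i/n$. By independence, the intersection is nonempty with probability $O(d^{\ell-1}/n)$. The case of an edge of $A^*$ is symmetric.

The law of $H_u$ given $x$ depends only on $x_u$, and $(x_u,x_v)$ is within $O(1/n)$ of an independent pair. So $(H_u,H_v)$ is within $o(1)$ of an independent pair in total variation.

*Step 2: a law of large numbers.* Replace each $\nu_u$ by the nearest law $\pi_i$ from Lemma 2. This changes $\bar\nu_m$ by at most $\delta$ in expected total variation, and it changes its mean $\nu$ by at most $\delta$. By Step 1, the empirical frequency of each of the $m_0$ indices has variance at most $1/m+o(1)$. Since $\delta$ is arbitrary, for every fixed $\delta_1>0$,
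$$
\max_{\delta_1n\le m\le n}\mathbb E\,\mathrm{TV}(\bar\nu_m,\nu)\to0. \tag{S.10}
$$

*Step 3: comparison with independent sampling.* The law $\bar\nu_n$ is a function of $\mathcal U$. Given $\mathcal U$, we can generate $(A,x)$ by fixing a representative and seating the individuals at its nodes by a uniform bijection.

Condition also on the seats of individuals $m+1,\dots,n$ and on $Y_{m+1},\dots,Y_n$. The seat of individual $m$ is then uniform among the remaining seats, so $Y_m$ has law $\bar\nu_m$. The chain rule and convexity give
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_1,\dots,Y_n\mid\mathcal U)\,\big\|\,\bar\nu_n^{\otimes n}\big)
\le\sum_{m=1}^n\mathbb E\,\mathrm{KL}(\bar\nu_m\|\bar\nu_n). \tag{S.11}
$$
The density of $\bar\nu_m$ with respect to $\bar\nu_n$ is at most $n/m$. Using also that KL is bounded by the chi-square divergence,
$$
\mathrm{KL}(\bar\nu_m\|\bar\nu_n)\le\min\Big\{\log\frac nm,\ \frac{2n}m\,\mathrm{TV}(\bar\nu_m,\bar\nu_n)\Big\}.
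$$
The terms with $m\le\delta_1n$ contribute at most $n\delta_1\log(e/\delta_1)$. By (S.10), the others contribute $o(n)$. Hence the right side of (S.11) is $o(n)$.

*Step 4: the posterior.* Subtracting the nonnegative divergence between the marginal laws of $V$ leaves
$$
\mathbb E\,\mathrm{KL}\Big(\mathcal L(x\mid V,\mathcal U)\,\Big\|\,\bigotimes_{u=1}^n\bar\nu_n(\cdot\mid V_u)\Big)=o(n).
$$
Divergence from a product law is at least the sum of the divergences over disjoint blocks. Take $\lfloor n/h\rfloor$ blocks of size $h$. By exchangeability they have the same expected divergence, which is therefore $o(1)$. Pinsker's inequality gives the theorem with $\bar\nu_n(\cdot\mid V_u)$ in place of $\nu(\cdot\mid V_u)$.

Given $\mathcal U$, the variable $Y_u$ has law $\bar\nu_n$. Thus
$$
\mathbb E\,\mathrm{TV}\{\bar\nu_n(\cdot\mid V_u),\nu(\cdot\mid V_u)\}\le2\,\mathbb E\,\mathrm{TV}(\bar\nu_n,\nu)\to0 ,
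$$
which proves the first statement. Averaging over $\mathcal U$ given $V$, and using convexity of total variation, proves the second. ∎

### B.5 Proof of Corollary 1

For $\gamma>1/(\ell-1)$, apply Theorem 1(ii).

Let $\gamma<1/(\ell-1)$. Since $|G_{ij}|\le R^2$, the estimator $\widetilde G=0$ has risk at most $R^4$.

For the lower bound, set $\alpha=0$ and $z_i=Rx_ie_1$, where $e_1$ is a unit vector and $x$ is uniform among balanced sign vectors. These parameters belong to $\mathcal F$. They satisfy Setting 1 with any exponent strictly between $\gamma$ and $1/(\ell-1)$.

By symmetry, $\mathcal L(x_u\mid V_u)$ is uniform on $\{-1,1\}$. Theorem 2 with $h=2$ then gives $\mathbb E\{\mathbb E(x_1x_2\mid V)^2\}\to0$. Every off-diagonal entry of $G$ therefore has Bayes risk $R^4(1-o(1))$. The minimax risk is at least the Bayes risk. ∎
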